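# Self-Regulating Excitation Within Logarithmic Factors of Optimal Dual Control for Finite Libraries of Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive controller pays for the excitation from which it learns. The best compromise, the optimal dual controller, is defined by a dynamic program over posterior distributions. This paper shows that a covariance-driven excitation law comes within logarithmic factors of that optimum. The plant is one of $N$ stochastic nonlinear models with measured state, bounded inputs, and transition laws that are Lipschitz in the input in Hellinger distance. Regret is the accumulated squared distance from the ideal input. For every prior and every number $T$ of repeated trials, the regret of the law is at most $O(\log N\log T)$ times one plus the optimal regret. The constant depends only on the trial length and the Lipschitz constant. With one more factor $\log T$ and a known horizon, the bound also holds along a single trajectory that satisfies a Doeblin condition and starts from the minorizing measure. The law solves only control problems with known dynamics. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy achieves a factor $o(\log N)$ over repeated trials.

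***keywords:*** dual control, self-regulating excitation, nonlinear system identification, Bayesian regret.

## I. Introduction

The input of an adaptive controller must both regulate the plant and reveal it. Feldbaum [1] showed that, given a prior, the optimal balance is found by dynamic programming over the posterior. That program is rarely solvable, so the usual practice is to add excitation to a certainty-equivalence controller.

The question studied here is how much this practice must lose. Oveissi and Goel [2] proposed to scale the excitation with a power of the estimator's covariance. For stable noise-free linear plants, they proved that the excitation vanishes and the estimate converges. They also observed that the exponent trades excitation against accuracy. Convergence alone does not say whether the trade is a good one. For a nonlinear plant, scaling the amplitude may not even preserve convergence, as Example V.2 shows.

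Most existing guarantees use a benchmark other than the optimal dual controller. For linear-quadratic control, minimax regret rates are known [3], [4]. For general model classes, the decision-estimation coefficient bounds the worst-case regret from both sides [5], [6], and the asymptotic coefficient of $\log T$ can be matched model by model [7]. Information-directed sampling bounds Bayesian regret through an information ratio [8]. None of these bounds need be close to the optimal regret for a given prior and horizon.

The closest results do compare with the optimal policy. Sellke and Valiant [9] showed that Thompson sampling makes at most twice the optimal number of mistakes in bandits with independent arms. Greedy rules have logarithmic approximation guarantees for selecting diagnostic tests with known costs, when outcomes are noise-free or under conditions on the noise [10], [11]. In dual control, the cost of an experiment depends on the unknown plant, one experiment informs many decisions, and the plant has dynamics.

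This paper keeps the principle of [2] that the covariance should set the *amount* of excitation, and lets information per unit cost set its *shape*. The argument has two parts. If no experiment supplies information cheaply at the current posterior, then every policy has large regret. Otherwise, the law buys information cheaply, and it needs only $O(\log N\log T)$ units in total. The result is an approximation guarantee for dual control of a finite library of stochastic nonlinear plants, under the assumptions listed in the abstract. It holds for every prior and needs no linear parameterization, Gaussian noise, or separation between the models.

Several ingredients are borrowed. Weighing information against regret is the idea of [8], and weighting pairs of models that call for different decisions is the idea of [10]. The change of measure to a reference model follows [5], [6]. Matching the cost of excitation to the cost of ignorance is the rent-or-buy rule [12].

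Section II introduces the plants and a regularity property of their losses. Section III states the design problem. Section IV presents the law, its guarantees, and a computational lower bound. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

## II. Mathematical Preliminaries

The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. State and observation spaces are standard Borel, and all maps and selections are taken to be measurable.

### A. Hellinger Distance

For probability measures $P$ and $Q$, define
$$h(P,Q)\triangleq 1-\int\sqrt{dP\,dQ}\in[0,1].$$
The function $\sqrt h$ is a metric, and $h$ is convex in each argument. Since $p\le 2q+2(\sqrt p-\sqrt q)^2$, every function $0\le F\le1$ satisfies
$$\mathbb E_PF\le 2\,\mathbb E_QF+4h(P,Q).\tag{1}$$

The next lemma is a two-sided form of the subadditivity of Hellinger distance [13], [14]. A proof is included for completeness.

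**Lemma II.1.** *Let $P$ and $Q$ be laws of a finite or infinite sequence, and let $P_k,Q_k$ be the conditional laws of its $k$th term given the earlier terms. Let $A\triangleq\sum_kh(P_k,Q_k)$. Then*
$$\tfrac1{10}\,\mathbb E_P\min\{1,A\}\le h(P,Q)\le24\,\mathbb E_P\min\{1,A\}.\tag{2}$$

*Proof.* See Appendix A. ∎

### B. Repeated Trials

The plant $\theta$ is drawn once from a prior $\mu$ on a known *library* $\{1,\dots,N\}$. In trial $t$, a policy $\pi$ selects a controller $a_t$, possibly at random, using the earlier trials. It observes $y_t\sim P_\theta^{a_t}$ and incurs an unobserved loss $\ell_\theta(a_t)\in[0,1]$. Each model has an *ideal controller* $g_i$ with $\ell_i(g_i)=0$. Define $h_{ij}(a)\triangleq h(P_i^a,P_j^a)$ and
$$\mathcal R_T(\pi,i)\triangleq\mathbb E_i\sum_{t=1}^T\ell_i(a_t),\qquad \mathcal R_T(\pi,\mu)\triangleq\sum_i\mu_i\mathcal R_T(\pi,i).\tag{3}$$

**Definition II.1.** Let $\kappa\ge1$. The library is *$\kappa$-regular* if there are vectors $\psi_1,\dots,\psi_N$ in a Hilbert space such that $D_{ij}\triangleq\|\psi_i-\psi_j\|^2$ satisfies, for all $i,j,a$,
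$$\ell_i(a)\le\kappa\,[\ell_j(a)+D_{ij}],\tag{4}$$
$$D_{ij}\le\kappa\,[\ell_i(a)+\ell_j(a)+h_{ij}(a)].\tag{5}$$

By (4), nearby models accept the same controllers. By (5), a controller that suits two distant models also tells them apart.

For example, suppose that the controllers form a subset of a Hilbert space with diameter at most one, and that $\ell_i(a)=\|a-g_i\|^2$. Then the library is 2-regular with $\psi_i=g_i$, whatever the observation laws are.

### C. Nonlinear State-Space Plants

Consider the plant
$$x_0\sim\rho,\qquad x_{k+1}\sim p_\theta(\cdot\mid x_k,u_k),\qquad u_k\in\mathcal U,\tag{6}$$
where the state is measured and $\mathcal U\subset\mathbb R^m$ is compact with diameter at most one. Assume that, for some $\Lambda\ge1$ and all $i,x,u,u'$,
$$h\big(p_i(\cdot\mid x,u),\,p_i(\cdot\mid x,u')\big)\le\Lambda|u-u'|^2.\tag{7}$$
Nothing is assumed about the dependence on $x$. The state may include the time index.

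A trial lasts $L$ steps, after which the state is redrawn from $\rho$. Trials of geometric length with mean $L$ are also allowed. In that case, every transition leads to a terminal state with probability $1/L$. A controller is a deterministic causal map from states to inputs, any randomization being drawn before the trial. The observation is the state trajectory.

The ideal controller $g_i$ is any prescribed state feedback, such as the optimal feedback for model $i$. The loss of a trial is $\sum_k|u_k-g_\theta(x_k)|^2$, and $\mathcal L_T$ denotes the regret (3) formed with this loss. A bound for $\mathcal L_T$ transfers to any excess cost that lies between two constant multiples of it.

The expected number of steps left in a trial never exceeds $L$. Let $A$ be a sum over the steps of terms in $[0,1]$, each known at its step. Conditioning on the step at which the sum reaches one gives
$$\mathbb E\min\{1,A\}\le\mathbb EA\le(L+1)\,\mathbb E\min\{1,A\}.\tag{8}$$
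To place (6) in the setting of Section II-B, use the truncated loss
$$\ell_i(a)\triangleq\mathbb E_i^a\min\Big\{1,\sum_k|u_k-g_i(x_k)|^2\Big\}.$$
Then $\mathcal R_T\le\mathcal L_T\le(L+1)\mathcal R_T$.

**Proposition II.1.** *Assume (7), and let $Q_i$ be the law of the trajectory of model $i$ under $g_i$. Then the library is $\kappa$-regular with $\kappa\lesssim\Lambda^2$ and*
$$D_{ij}=1-\int\exp\Big(-\tfrac18\sum_k|g_i(x_k)-g_j(x_k)|^2\Big)\sqrt{dQ_i\,dQ_j}.\tag{9}$$

*Proof.* See Appendix B. ∎

Thus two models are close when their ideal closed loops produce similar states and inputs.

## III. Excitation Regulation Problem

The regret of optimal dual control is $\mathcal R_T^*(\mu)\triangleq\inf_\pi\mathcal R_T(\pi,\mu)$, and $\mathcal L_T^*(\mu)$ is defined in the same way. The infimum is over all causal policies, which may depend on $\mu$ and $T$ and may use unlimited computation.

**Problem III.1.** Without optimizing over future posteriors, construct a policy $\pi_\mu$ such that

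(i) the cost of the excitation vanishes and the estimate converges, whenever the models can be distinguished, and

(ii) $\mathcal R_T(\pi_\mu,\mu)\le\Gamma\,(\mathcal R_T^*(\mu)+1)$ for every $\mu$ and $T$, where $\Gamma$ is polylogarithmic in $N$ and $T$.

Objective (i) is the counterpart of the problem posed in [2]. Objective (ii) asks that no other schedule or shape of excitation be substantially better.

## IV. Self-Regulating Excitation

Consider a $\kappa$-regular library. For a posterior $\nu$, define
$$v_j\triangleq\sum_i\nu_iD_{ij},\qquad V\triangleq\tfrac12\sum_j\nu_jv_j,\qquad \ell(a)\triangleq\sum_i\nu_i\ell_i(a).\tag{10}$$
The *covariance measure* $V$ is the trace of the posterior covariance of $\psi_\theta$. By (5), $V\le3\kappa/2$. For $V>0$, define
$$b_j\triangleq\frac{\nu_jv_j}{2V},\qquad J(a)\triangleq\sum_{i,j}\nu_ib_jh_{ij}(a).\tag{11}$$
If $\bar\psi$ is the posterior mean, then $v_j=V+\|\psi_j-\bar\psi\|^2$. Hence $b$ is a probability vector and $b_j\ge\nu_j/2$. It gives weight both to likely models and to unlikely models that account for much of the covariance. The *price* and the *efficiency* of a controller are
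$$c(a)\triangleq\ell(a)+V+J(a),\qquad \eta(a)\triangleq\frac{J(a)}{c(a)},\qquad\eta^*\triangleq\sup_a\eta(a).\tag{12}$$

Fix a tolerance $\omega\ge1$. In each trial, the law $\pi_\mu$ computes the posterior and proceeds as follows.

1. Choose an estimate $\hat\theta$ that minimizes $v_j$. The nominal controller is $g_{\hat\theta}$.
2. Choose an exciting controller $\tilde a$ with $\eta(\tilde a)\ge\eta^*/\omega$.
3. Apply $\tilde a$ with probability
$$q=\frac{V}{V+\ell(\tilde a)},\tag{13}$$
and apply the nominal controller otherwise.

If $V=0$, the nominal controller is applied. The law does not use $T$.

The expected cost of excitation is $q\,\ell(\tilde a)\le V$. Since this cost is quadratic in the amplitude, (13) is analogous to the exponent $1/2$ in the law of [2]. Moreover, $v_{\hat\theta}\le2V$, so (4) gives $\ell(g_{\hat\theta})\le2\kappa V$. Writing $V_t$ for the value of $V$ before trial $t$,
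$$\mathbb E\,\ell_\theta(a_t)\le3\kappa\,\mathbb EV_t.\tag{14}$$

The first proposition shows that the one-trial quantities $V$ and $\eta^*$ limit every policy over the whole horizon.

**Proposition IV.1.** *For every prior $\nu$ with $V>0$, every policy $\pi$, and every $T\ge1$,*
$$\min\{TV,\,1/\eta^*\}\lesssim\kappa^2\big(\mathcal R_T(\pi,\nu)+1\big).\tag{15}$$

*Proof.* See Appendix C. ∎

An informative observation need not reduce $V$ immediately. The second proposition shows that it always reduces a quantity comparable to $\sqrt V$.

**Proposition IV.2.** *There is a function $Z$ of the posterior, with $\sqrt V\le Z\le e\sqrt V$, that has the following property. Let $V>0$, and let $\nu^+$ be the Bayes update of $\nu$ after any observation whose law under model $i$ is $P_i$. Then*
$$\mathbb EZ(\nu^+)\le Z(\nu)\Big(1-\frac{\sum_{i,j}\nu_ib_jh(P_i,P_j)}{88\log(eN)}\Big).\tag{16}$$

*Proof.* See Appendix D. ∎

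Together, these propositions solve Problem III.1.

**Theorem 1.** *For every $\kappa$-regular library of $N$ models, every prior $\mu$, and every $T\ge1$,*
$$\mathcal R_T(\pi_\mu,\mu)\le3\kappa\sum_{t=1}^T\mathbb EV_t\lesssim\omega\kappa^3\log(eN)\log(eT)\,\big(\mathcal R_T^*(\mu)+1\big).\tag{17}$$
*Suppose in addition that, for all $i\ne j$, some controller has $h_{ij}(a)>0$. Then, almost surely, $V_t\to0$ and $\psi_{\hat\theta_t}=\psi_\theta$ for all large $t$. In particular, the nominal controller eventually has zero loss, and $\hat\theta_t\to\theta$ if the $\psi_i$ are distinct.*

*Proof.* See Appendix E. ∎

For the plant (6), step 2 is a search over all causal controllers. It can be replaced by an ordinary control problem. Let $\bar{\mathbb E}^a$ denote expectation for the known plant with transition law $\bar p\triangleq\sum_i\nu_ip_i$, where $\nu$ is held fixed during the trial. Define
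$$\begin{aligned}\bar J(a)&\triangleq\bar{\mathbb E}^a\sum_k\sum_{i,j}\nu_ib_j\,h\big(p_i(\cdot\mid x_k,u_k),p_j(\cdot\mid x_k,u_k)\big),\\ \bar\ell(a)&\triangleq\bar{\mathbb E}^a\sum_k\sum_i\nu_i|u_k-g_i(x_k)|^2.\end{aligned}\tag{18}$$
For $r=\frac12,\frac14,\dots$, maximize the additive reward $(1-r)\bar J-r\bar\ell$ by dynamic programming over the plant state. Stop at the first $r$ for which the maximum is at least $rV$, and let $\tilde a$ be the maximizing state feedback. If there is no such $r$, let $\tilde a$ be the nominal controller.

**Proposition IV.3.** *Under (7), this choice of $\tilde a$ satisfies step 2 with $\omega\lesssim L^4$. For trials of geometric length, $\tilde a$ can be taken to be stationary.*

*Proof.* See Appendix F. ∎

**Theorem 2.** *Consider $N$ plants (6) that satisfy (7) and are operated in trials of length $L$. With the above choice of $\tilde a$, for every prior and every number $T$ of trials,*
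$$\mathcal L_T(\pi_\mu,\mu)\lesssim\Lambda^6L^5\log(eN)\log(eT)\,\big(\mathcal L_T^*(\mu)+1\big).$$

*Proof.* Substitute Propositions II.1 and IV.3 into Theorem 1, and use $\mathcal R_T\le\mathcal L_T\le(L+1)\mathcal R_T$. ∎

Resets are unnecessary if the plant forgets its state. Suppose that (6) runs for $T$ steps without interruption, and let $\mathcal L_T$ now denote the regret over these steps. Assume the Doeblin condition
$$p_i(\cdot\mid x,u)\ge(2/L)\,\rho\quad\text{for all }i,x,u,\tag{19}$$
where $L\ge2$ and $\rho$ is the law of $x_0$.

Define an *auxiliary plant* whose trial ends with probability $1/L$ at each step, and which otherwise moves according to the subprobability $p_i-\rho/L$. This plant is used only to compute (9)–(13) and (18). Divide time into periods of $H\triangleq\lceil3L\log(eT)\rceil$ steps. At the start of each period, carry out steps 1–3 with the current posterior, and use the selected stationary feedback throughout the *following* period. The feedback in the first period is arbitrary.

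**Theorem 3.** *Consider $N$ plants (6) that satisfy (7) and (19), operated along a single trajectory with $x_0\sim\rho$ and known horizon $T$. For every prior, the law just described satisfies*
$$\mathcal L_T(\pi_\mu,\mu)\lesssim\Lambda^8L^6\log(eN)\log^2(eT)\,\big(\mathcal L_T^*(\mu)+1\big).$$

*Proof.* See Appendix G. ∎

These results have a prior-free form, and they extend to continuous parameters.

**Corollary IV.1.**

*(a) In the setting of Theorem 1, 2, or 3, let $\Gamma\ge1$ be the factor in that theorem, including its constant. For every policy $\pi$ and horizon $T$, there is a distribution over priors with the following property. Under every model, the law run with a prior drawn from this distribution has regret at most $\Gamma$ times two plus the regret of $\pi$.*

*(b) Let $\theta$ have any prior on a subset of the unit ball of $\mathbb R^d$, with every model satisfying the hypotheses of Theorem 2 or 3. Let $g_\theta(x)$, and $p_\theta(\cdot\mid x,u)$ in total variation, be $K$-Lipschitz in $\theta$ uniformly in $(x,u)$, where $K\ge1$. If the total number $n$ of time steps is known, then the law run on a finite net satisfies that theorem with $\log(eN)$ replaced by $d\log(3Kn)$.*

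*Proof.* See Appendix H. ∎

An efficient policy cannot avoid a logarithmic factor.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $c_0>0$ for which the following holds. Consider plants (6) with finite state and input sets and $L=\Lambda=1$. No randomized policy that runs in time polynomial in $T$ and in the description of the library and prior satisfies*
$$\mathcal L_T(\pi,\mu)\le c_0\log N\,\big(\mathcal L_T^*(\mu)+1\big)$$
*on all such instances with $N$ sufficiently large and $T\le2N$.*

*Proof.* See Appendix I. ∎

**Remark 1.** If $T$ is known, the search over $r$ may be abandoned once $r<1/(\kappa T)$. In that case Appendix F gives $\eta^*\lesssim L^2/(\kappa T)$, so inequality (21) below holds for any $\tilde a$ with $\omega\lesssim L^2$. Each trial then requires $O(\log(e\kappa T))$ dynamic programs over the plant state.

## V. Examples

The following analytical examples illustrate the hypotheses and show why the shape of the excitation matters.

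**Example V.1.** *Additive Gaussian noise.* Let $x_{k+1}=f_\theta(x_k,u_k)+w_k$, where the $w_k$ are independent standard Gaussian vectors in $\mathbb R^n$. If each $f_i$ is $K$-Lipschitz in $u$, then (7) holds with $\Lambda=\max\{1,K^2/8\}$. Theorem 2 applies even if the $f_i$ are unstable or discontinuous in $x$, and its factor does not depend on $n$ or $m$.

If also $|f_i|\le F$, then (19) holds with $\rho=\mathcal N(0,I/2)$ and $L=2^{1+n/2}e^{F^2}$. Theorem 3 then applies, with a factor that depends on $n$ through $L$. ◊

**Example V.2.** *A dead zone.* Let $u\in[0,1]$, and let $w$ be standard Gaussian. Under model 1, $y=w$ and $g_1=0$. Under model 2, $y=\max\{u-\frac12,0\}+w$ and $g_2=1$.

Consider a law that adds to the nominal input a bounded dither whose amplitude vanishes with $V$. Once $\nu_2$ is small enough, the input stays in $[0,\frac12]$ and the posterior never changes again. The expected loss is then at least $\nu_2/4$ in every later trial.

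In contrast, $\mathcal R_T^*=O(\log T)$. The proposed law selects $\tilde a>\frac12$, with probability of order $V$ when $\nu_2$ is small, and its regret is $O(\log^2T)$ by Theorem 1. Here the frequency of the excitation vanishes while its amplitude does not. ◊

**Example V.3.** *Counting mistakes.* Place finitely many decisions at mutual distance one in a Euclidean space, and let $g_i$ be the correct decision for model $i$. Then $\mathcal R_T$ is the expected number of mistakes, and Theorem 1 applies with $\kappa=2$ and $\omega=1$. Its factor is larger than the factor two of [9]. However, it allows an arbitrarily correlated finite prior and arbitrary observations. ◊

## VI. Conclusions

This paper compared covariance-driven excitation with optimal dual control. For finite libraries of nonlinear plants that satisfy (7), a law that spends the covariance on the most efficient experiment is within polylogarithmic factors of the optimum for every prior. The guarantee holds over repeated trials and, under (19), along a single trajectory.

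The constants and the powers of $L$ and $\Lambda$ have not been optimized. When $T$ is of order $N$, a gap remains between the upper bound $\log^2N$ and the computational lower bound $\log N$. Single trajectories of unstable plants and time-varying parameters are not covered.

## Appendix: Proofs

### A. Proof of Lemma II.1

It suffices to treat sequences of finite length $n$, since all terms in (2) converge monotonically as $n\to\infty$. Expectations are under $P$. Let $h_k\triangleq h(P_k,Q_k)$ and $A_k\triangleq\sum_{l\le k}h_l$. Let $W_k$ be the square root of the likelihood ratio of $Q$ to $P$ for the first $k$ terms. Then
$$\mathbb E[W_k\mid\text{past}]=(1-h_k)W_{k-1},\qquad h\triangleq h(P,Q)=1-\mathbb EW_n,$$
and $W_k^2$ is a supermartingale.

Since $W_ke^{A_k}$ is a supermartingale, $\mathbb E[W_nA]\le h$. Since $\mathbb E(1-W_n)^2\le2h$, it follows that $P(W_n<\frac12)\le8h$. Hence $\mathbb E\min\{1,A\}\le2h+8h$, which is the first inequality.

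Let $\tau$ be the last $k\le n$ with $A_k\le\frac12$. It is a stopping time because $h_{k+1}$ is known at time $k$. Therefore
$$1=\mathbb E\frac{W_\tau}{\prod_{k\le\tau}(1-h_k)}\le\mathbb E[W_\tau(1+2A_\tau)].$$
Let $\varepsilon\triangleq1-\mathbb E[W_\tau\mathbf 1_{\tau=n}]$ and $F\triangleq\min\{1,2A\}$. Then $h\le\varepsilon$ and $\mathbb E(W_\tau-1)^2\le2\varepsilon$. Moreover,
$$\varepsilon\le\mathbb E[W_\tau(2A_\tau+\mathbf 1_{\tau<n})]\le2\mathbb E[W_\tau F]\le6\mathbb EF+\tfrac14\mathbb E(W_\tau-1)^2.$$
Thus $h\le\varepsilon\le12\,\mathbb EF\le24\,\mathbb E\min\{1,A\}$. ∎

### B. Proof of Proposition II.1

For controllers $a,a'$, let $\Delta(a,a')\triangleq\min\{1,\sum_k|a_k-a'_k|^2\}$, where both are evaluated along the same state trajectory. Then $\sqrt\Delta$ satisfies the triangle inequality.

By (2) and (7),
$$h(P_i^a,Q_i)\le24\Lambda\,\mathbb E\Delta(a,g_i),$$
where the expectation may be taken under either $P_i^a$ or $Q_i$. Define $\ell_i^\circ(a)\triangleq\mathbb E_{Q_i}\Delta(a,g_i)$. Using (1),
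$$\ell_i(a)\lesssim\Lambda\ell_i^\circ(a),\qquad \ell_i^\circ(a)+h(P_i^a,Q_i)\lesssim\Lambda\ell_i(a).\tag{20}$$

Let $\tilde Q_i$ be the joint law of a trajectory drawn from $Q_i$ and of the inputs $g_i(x_k)$ observed in independent standard Gaussian noise. Then (9) equals $h(\tilde Q_i,\tilde Q_j)$. It therefore has the form $\|\psi_i-\psi_j\|^2$, with $\psi_i=\sqrt{d\tilde Q_i/2}$. Apply (2) to the sequence of two terms consisting of the trajectory and the noisy inputs. This gives
$$D_{ij}\lesssim h(Q_i,Q_j)+\mathbb E_{Q_j}\Delta(g_i,g_j)\lesssim D_{ij}.$$

By (1) and the triangle inequality,
$$\ell_i^\circ(a)\le2\mathbb E_{Q_j}\Delta(a,g_i)+4h(Q_i,Q_j)\lesssim\ell_j^\circ(a)+D_{ij}.$$
With (20), this proves (4). Similarly,
$$h(Q_i,Q_j)\lesssim h(Q_i,P_i^a)+h_{ij}(a)+h(P_j^a,Q_j),$$
$$\mathbb E_{Q_j}\Delta(g_i,g_j)\lesssim\ell_j^\circ(a)+\ell_i^\circ(a)+h(Q_i,Q_j).$$
With (20), these prove (5). ∎

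### C. Proof of Proposition IV.1

Throughout, $V$, $b$, $\ell$, $J$, and $c$ are computed from the fixed prior $\nu$. Let $\delta\triangleq1/1536$ and $B\triangleq\min\{TV,\delta/\eta^*\}$. Run $\pi$, and let $\tau$ be the first $t$ with $\sum_{s\le t}c(a_s)\ge B$. Since $c\ge V$, it follows that $\tau\le T$. On every sample path,
$$\sum_{s<\tau}J(a_s)\le\eta^*B\le\delta.$$

Let $\mathbb P_j$ be the law under model $j$ of the record $(a_1,y_1,\dots,y_{\tau-1},a_\tau)$. The record omits $y_\tau$. Let $\bar{\mathbb P}$ be its law when each $y_s$ is instead drawn from $\sum_i\nu_iP_i^{a_s}$. The controllers are selected by the same rule under all of these laws. Hence (2) and convexity give
$$\sum_jb_jh(\bar{\mathbb P},\mathbb P_j)\le24\,\bar{\mathbb E}\sum_{s<\tau}J(a_s)\le24\delta.$$

Let $G$ be the random set of models $j$ whose likelihood ratio $d\mathbb P_j/d\bar{\mathbb P}$ is at least $\frac14$. Then $\bar{\mathbb P}(j\notin G)\le8h(\bar{\mathbb P},\mathbb P_j)$, so $\bar{\mathbb E}\,b(G^c)\le192\delta=\frac18$. The event $\mathcal E\triangleq\{b(G^c)\le\frac14\}$ thus has $\bar{\mathbb P}(\mathcal E)\ge\frac12$.

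On $\mathcal E$, $\nu(G)\ge\frac12$ and
$$\sum_{i,j\in G}\nu_i\nu_jD_{ij}\ge2V-4V\,b(G^c)\ge V.$$
Define $\ell_G(a)\triangleq\sum_{j\in G}\nu_j\ell_j(a)$. Sum (5) with weights $\nu_i\nu_j$ over $i,j\in G$, and use $\nu_j\le2b_j$. Sum (4) with the same weights over all $i$ and over $j\in G$. On $\mathcal E$, for every $a$, the results are
$$V\le2\kappa\,[\ell_G(a)+J(a)],\qquad \tfrac12\ell(a)\le\kappa\,[\ell_G(a)+2V].$$
Hence $c(a)\le12\kappa^2[\ell_G(a)+J(a)]$. Summing over $s\le\tau$ and using $J(a_\tau)\le1$ gives
$$B\le12\kappa^2\Big(\sum_{s\le\tau}\ell_G(a_s)+2\Big)\quad\text{on }\mathcal E.$$
Finally, by the definition of $G$,
$$\mathcal R_T(\pi,\nu)\ge\sum_j\nu_j\mathbb E_j\sum_{s\le\tau}\ell_j(a_s)\ge\tfrac14\bar{\mathbb E}\sum_{s\le\tau}\ell_G(a_s).$$
Therefore $B\le12\kappa^2(8\mathcal R_T(\pi,\nu)+2)$. The left side of (15) is at most $B/\delta$. ∎

### D. Proof of Proposition IV.2

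Let $\gamma\triangleq1/\log(eN)$ and $\alpha\triangleq1/(1+\gamma)$. For $z\in[0,\infty)^N$, let $\|z\|_\alpha\triangleq(\sum_iz_i^\alpha)^{1/\alpha}$. Then
$$\|z\|_1\le\|z\|_\alpha\le N^\gamma\|z\|_1\le e\|z\|_1.$$
For any nonnegative vector $\nu$, define
$$Z(\nu)^2\triangleq\|\nu\|_\alpha\,\min_\xi\big\|\big(\nu_j\|\psi_j-\xi\|^2\big)_j\big\|_\alpha,$$
where $\xi$ ranges over the convex hull of the $\psi_j$. The function $Z$ is homogeneous of degree one. For probability vectors, $V\le Z^2\le e^2V$.

Let $\xi$ attain the minimum at $\nu$, and let $z_j\triangleq\nu_j\|\psi_j-\xi\|^2$. Then $V\le\|z\|_1\le\|z\|_\alpha\le eV$. Define the probability vectors
$$\lambda_i\triangleq\Big(\frac{\nu_i}{\|\nu\|_\alpha}\Big)^\alpha\ge\frac{\nu_i}e,\qquad \lambda'_j\triangleq\Big(\frac{z_j}{\|z\|_\alpha}\Big)^\alpha\ge\frac{z_j}{eV}.$$
Let $f_i$ be the density of $P_i$ with respect to a common measure. By homogeneity, and keeping the same $\xi$ after the update,
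$$\mathbb EZ(\nu^+)=\int Z\big((\nu_if_i)_i\big)\le Z(\nu)\int\Big(\sum_i\lambda_if_i^\alpha\Big)^{\frac1{2\alpha}}\Big(\sum_j\lambda'_jf_j^\alpha\Big)^{\frac1{2\alpha}}.$$
Since $\alpha(1-\gamma)+2\alpha\gamma=1$, Hölder's inequality gives
$$\Big(\sum_i\lambda_if_i^\alpha\Big)^{\frac1{2\alpha}}\le\Big(\sum_i\lambda_if_i\Big)^{\frac{1-\gamma}2}\Big(\sum_i\lambda_i\sqrt{f_i}\Big)^\gamma,$$
and likewise for $\lambda'$. Write $h_{ij}\triangleq h(P_i,P_j)$ and $J'\triangleq\sum_{i,j}\lambda_i\lambda'_jh_{ij}$. Hölder's inequality for the integral, with weights $\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma$, now gives
$$\frac{\mathbb EZ(\nu^+)}{Z(\nu)}\le\Big(\sum_{i,j}\lambda_i\lambda'_j\int\sqrt{f_if_j}\Big)^\gamma=(1-J')^\gamma\le1-\gamma J'.$$

It remains to compare the weights. Since $v_j\le2\|z\|_1+2\|\psi_j-\xi\|^2$,
$$b_j\le e\nu_j+z_j/V\le e^2\lambda_j+e\lambda'_j.$$
Averaging $h_{ij}\le2h_{il}+2h_{jl}$ over $l\sim\lambda'$ gives $\sum_{i,j}\lambda_i\lambda_jh_{ij}\le4J'$. Hence
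$$\sum_{i,j}\nu_ib_jh_{ij}\le(4e^3+e^2)J'\le88J',$$
which proves (16). ∎

### E. Proof of Theorem 1

Let $\mathcal F_t$ be the information available before trial $t$. Let $Z_t\triangleq Z(\nu_t)$ and $\eta_t\triangleq\eta(\tilde a_t)$, with $\eta_t\triangleq0$ if $V_t=0$. By (12) and (13),
$$V_t\eta_t\le q_tJ(\tilde a_t)\le1.$$
Define
$$S_t\triangleq\frac1{88\log(eN)}\sum_{s<t}V_s\eta_s.$$
By Proposition IV.2, $Z_te^{S_t}$ is a supermartingale. This includes the case $V_t=0$, in which $Z$ remains zero. Since $V_t\le\sqrt{3\kappa/2}\,Z_t$,
$$\sum_{t\le T}\mathbb E\big[V_t\mathbf 1\{S_t>\log T\}\big]\le\sqrt{3\kappa/2}\,Z_1\lesssim\kappa.$$

Fix any policy $\pi$, and let $R_i\triangleq\mathcal R_T(\pi,i)$. Apply Proposition IV.1 to a fresh run of $\pi$ with prior $\nu_t$. The regret of that run is $\sum_i\nu_{t,i}R_i=\mathbb E[R_\theta\mid\mathcal F_t]$. Since $\eta_t\ge\eta_t^*/\omega$,
$$\min\{TV_t,1/\eta_t\}\lesssim\omega\kappa^2\,\mathbb E[R_\theta+1\mid\mathcal F_t].\tag{21}$$
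Moreover,
$$V_t\le(1/T+V_t\eta_t)\min\{TV_t,1/\eta_t\}.$$
The quantities $S_t$ and $V_t\eta_t$ are $\mathcal F_t$-measurable, so
$$\sum_{t\le T}\mathbb E\big[V_t\mathbf 1\{S_t\le\log T\}\big]\lesssim\omega\kappa^2\,\mathbb E\Big[(R_\theta+1)\sum_{t\le T}\Big(\frac1T+V_t\eta_t\Big)\mathbf 1\{S_t\le\log T\}\Big].$$
On every sample path, the inner sum is at most $2+88\log(eN)\log T$. Taking the infimum over $\pi$ and using (14) proves (17).

Now assume that the models can be distinguished. Apply a distinguishing controller for each pair $O(\log T)$ times, and then use the ideal controller of the maximum-likelihood model. The error probability can be made at most $1/T$, so $\mathcal R_T^*=O(\log T)$ for the fixed library. By (17), $T^{-1}\sum_{t\le T}\mathbb EV_t\to0$. The bounded martingale $\nu_t$ converges almost surely, so $V_t$ converges, and its limit must be zero.

Under any model $i$ with $\mu_i>0$, the process $1/\nu_{t,i}$ is a nonnegative supermartingale. Hence $\inf_t\nu_{t,\theta}>0$ almost surely. Since $\nu_{t,\theta}D_{\theta\hat\theta_t}\le2V_t$ and the library is finite, $D_{\theta\hat\theta_t}=0$ for all large $t$. Then (4) gives $\ell_\theta(g_{\hat\theta_t})=0$. ∎

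### F. Proof of Proposition IV.3

By (7), the rewards in (18) are continuous in $u$, and $\bar p$ is continuous in $u$ in total variation. Since $\mathcal U$ is compact, dynamic programming yields an optimal state feedback. For geometric trials the problem is discounted, so this feedback can be taken to be stationary.

Let $\bar c\triangleq\bar\ell+V+\bar J$ and $\bar\eta\triangleq\bar J/\bar c$. The test at level $r$ succeeds exactly when some controller has $\bar\eta\ge r$. Therefore $\bar\eta(\tilde a)\ge\frac12\sup_a\bar\eta(a)$.

Fix $a$. Let $\bar P^a$ be the trajectory law under $\bar p$, and let $\delta_j\triangleq h(P_j^a,\bar P^a)$. Let $A_{ij}$ be the sum along the trajectory of the one-step values of $h$ between $p_i$ and $p_j$.

By (2) under $\bar P^a$ and convexity, $\sum_jb_j\delta_j\le24\bar J$. By (2) under $P_j^a$, convexity, (8), and the first inequality of (2),
$$\delta_j\le24\sum_i\nu_i\mathbb E_j^aA_{ij}\lesssim L\sum_i\nu_ih_{ij}(a).$$
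Hence also $\sum_jb_j\delta_j\lesssim LJ$.

Since $h_{ij}(a)\le2\delta_i+2\delta_j$ and $\nu_i\le2b_i$, it follows that $J\lesssim\bar J$. Conversely, (8), (1), and (2) give
$$\bar{\mathbb E}^aA_{ij}\lesssim L\,[h_{ij}(a)+\delta_j],$$
so $\bar J\lesssim L^2J$.

Applying (1) and (8) in the same way to the losses gives $\ell\lesssim\bar\ell+\bar J$ and $\bar\ell\lesssim L\ell+L^2J$. Thus $c\lesssim\bar c\lesssim L^2c$. Consequently $\eta\lesssim L^2\bar\eta$ and $\bar\eta\lesssim L^2\eta$ for every controller, and $\eta^*\lesssim L^4\eta(\tilde a)$. ∎

### G. Proof of Theorem 3

If $T<H$, the regret is at most $H$ and the claim holds. Assume that $T\ge H$. Let $n\triangleq\lceil T/H\rceil$ and $\varepsilon\triangleq(eT)^{-3}$, so that $(1-1/L)^H\le\varepsilon$.

Use the splitting construction of [15]. At each step, an independent unobserved coin shows heads with probability $1/L$. After heads, the next state is drawn from $\rho$. After tails, it is drawn from the normalized measure $p_\theta-\rho/L$. The trajectory then has the correct law, and it is a concatenation of trials of the auxiliary plant.

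If $p,p'\ge2s$, then
$$\big(\sqrt{p-s}-\sqrt{p'-s}\big)^2\le2\big(\sqrt p-\sqrt{p'}\big)^2.$$
By (19), the one-step values of $h$ for the auxiliary plant are therefore at most twice those for the original plant. In particular, (7) holds with $2\Lambda$, so $\kappa\lesssim\Lambda^2$ and $\omega\lesssim L^4$.

Let $\mathcal F_t$ be the information at the start of period $t$, including the feedback $a_t$ already selected for that period. The quantities $V_t$, $\eta_t$, $Z_t$, and the next feedback $a_{t+1}$ are obtained from the posterior given $\mathcal F_t$.

*Lower bound.* A policy $\pi$ for the original plant induces, by concatenation, a policy for $\lfloor T/H\rfloor\ge n/2$ auxiliary trials. These trials fit within $T$ steps except with probability at most $T\varepsilon$. Under each model $i$, the induced policy thus has truncated regret at most $R_i+1$, where $R_i\triangleq\mathcal L_T(\pi,i)$. Proposition IV.1 gives (21) with $n$ in place of $T$.

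*Information.* Condition on $\mathcal F_t$ and on $a_{t+1}=\tilde a_t$. Let $\mathbb P_i$ be the law under model $i$ of the transitions in periods $t$ and $t+1$. With probability $1/L$, the last coin of period $t$ shows heads. Period $t+1$ then begins with an auxiliary trial under $\tilde a_t$, which ends within that period except with probability at most $\varepsilon$. Using both sides of (2),
$$h(\mathbb P_i,\mathbb P_j)\ge\frac1{20L}\Big(\frac{h_{ij}(\tilde a_t)}{24}-\varepsilon\Big).$$
By Proposition IV.2 and (13), there is an absolute constant $c_1>0$ such that
$$\mathbb E[Z_{t+2}\mid\mathcal F_t]\le Z_t\exp\Big(\varepsilon-\frac{c_1V_t\eta_t}{L\log(eN)}\Big).$$
Apply the argument of Appendix E separately to odd and even $t$. In it, $S_t$ becomes the sum of $c_1V_s\eta_s/(L\log(eN))$ over earlier $s$ of the same parity. Since $n\varepsilon\le1$, the bound $\mathbb E[Z_te^{S_t}]\lesssim\sqrt\kappa$ still holds. The result is
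$$\sum_{t\le n}\mathbb EV_t\lesssim\omega\kappa^2L\log(eN)\log(eT)\,\big(\mathcal L_T^*(\mu)+1\big).\tag{22}$$

*Regret.* Steps that lie beyond the first $H$ steps of their trial contribute at most $T\varepsilon\le1$ in expectation. The remaining steps of the initial trial, and of trials started by coins of period 1, contribute at most $2H$.

A coin in period $t\ge2$ is independent of $(\theta,a_t,a_{t+1})$ and starts a trial with probability $1/L$. The first $H$ steps of that trial follow a controller $a'$ that uses $a_t$ for a fixed number of steps and $a_{t+1}$ afterward. Along every trajectory,
$$\Delta(a',g_\theta)\le\Delta(a_t,g_\theta)+\Delta(a_{t+1},g_\theta).$$
By (8) and (20), the expected loss of those steps is $\lesssim L\Lambda^2[\ell_\theta(a_t)+\ell_\theta(a_{t+1})]$. Each period has $H$ coins, and $\mathbb E\ell_\theta(a_{t+1})\le3\kappa\mathbb EV_t$ as in (14). Hence
$$\mathcal L_T(\pi_\mu,\mu)\lesssim H+H\Lambda^2\kappa\sum_{t\le n}\mathbb EV_t.$$
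Substituting (22) completes the proof. ∎

### H. Proof of Corollary IV.1

For (a), write $\mathcal R_T$ for the regret in the relevant theorem. For each prior $\mu$, define $z^\mu\in\mathbb R^N$ by
$$z_i^\mu\triangleq\mathcal R_T(\pi_\mu,i)-\Gamma\big(\mathcal R_T(\pi,i)+1\big).$$
The law is defined arbitrarily on data that have zero probability under $\mu$. The theorem gives $\sum_i\mu_iz_i^\mu\le0$. By the minimax theorem, the closed convex hull of the bounded set $\{z^\mu\}$ contains a vector with no positive entry. Some finite mixture therefore has all entries at most $\Gamma$, which proves (a).

For (b), take a maximal $(Kn^2)^{-1}$-separated subset of the parameter set. It has at most $(3Kn^2)^d$ points. Move each $\theta$ to a nearest point of this net. For any policy, the law of the data changes by at most $1/n$ in total variation, and the loss along each path changes by at most $2/n$. The regret thus changes by at most 3. Apply the theorem to the resulting prior on the net. ∎

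### I. Proof of Theorem 4

There is $c_2>0$ such that approximating the minimum set cover of an $n$-element universe within a factor $c_2\log n$ is NP-hard [16]. Take an instance with universe $\{1,\dots,n\}$ and minimum cover size $k$.

Use the models $0,1,\dots,n$, with $\mu_0=\frac12$ and $\mu_i=\frac1{2n}$ otherwise. The inputs are $g_0,\dots,g_n$ and one input for each set, all at mutual distance one. Condition (7) then holds with $\Lambda=1$. Each trial starts at $x_0=0$. The input for a set $S$ gives $x_1=\theta$ if $\theta\in S$. In all other cases, $x_1=0$. Let $T=2n$. Applying a minimum cover identifies $\theta$, so $\mathcal L_T^*\le k$.

Run a policy $\pi$ with all observations equal to zero. Let $X$ be the number of trials in which its input is not $g_0$. Let $Y$ be the number of elements missed by the sets that it uses. Adding one set for each missed element gives a cover of size at most $X+Y$.

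This run occurs under model 0, with loss $X$. It also occurs under each missed model, with loss at least $T-X$. Considering $X\le n$ and $X>n$ separately gives
$$\mathcal L_T(\pi,\mu)\ge\mathbb E\Big[\frac X2+\frac{Y(T-X)}{2n}\Big]\ge\frac14\mathbb E[X+Y].$$
A policy with the stated guarantee would thus produce, with probability at least $\frac12$, a cover of size at most $16c_0k\log(n+1)$. Instances with bounded $n$ can be solved exactly. For sufficiently small $c_0$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
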